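# Learning to Win Games of Bounded Width Watching Few Masters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *master* for a process-control game is a player of a winning strategy. Case, Ott, Sharma and Stephan showed that two selected masters suffice to teach all games with infinitely many computable winning strategies, while no number of masters suffices for the games with just one. We ask what happens in between, for games with at most $w$ safe positions at each time and at least $k$ winning strategies. These games turn out to be learnable from $m$ selected masters if and only if $w-k$ is smaller than the value of a certain finite combinatorial game. For $k\ge2$ we obtain a formula for the number of masters needed which is exact up to one. For $k=2$ and $w\ge4$ the number is exactly $\lceil\log_2(w-1)\rceil$. Hence natural classes separate all levels of the hierarchy for selected masters, which settles a problem of those authors. One master suffices if and only if $k>2w/3$. Two masters do little better, since the least sufficient $k$ is $\Theta(w/\log^2w)$. For three masters, $k\ge\sqrt w$ is already enough.

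## 1 Introduction

A coach who knows several ways to win an endgame has a choice of what to demonstrate, and a pupil can learn from that choice as well as from the moves. If there is only one way to win, the coach has no choice, and inviting more experts adds nothing. One therefore expects the number of experts needed to depend on the number of ways to win. The choice of experts also matters in behavioral cloning, where controllers are learned from recordings of human operators [3].

Case, Ott, Sharma and Stephan [5] modeled this situation in inductive inference. A learner receives a program for a game, watches $m$ *selected* masters, and must converge to a program for a winning strategy. Their results cover two extremes. The games with a unique winning strategy cannot be learned from any number of masters [5, proof of Theorem 2.4]. The games with infinitely many computable winning strategies can be learned from two [5, Theorem 3.9]. The quantitative question seems not to have been asked: *how many winning strategies must a game have before $m$ masters can teach it?*

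We measure the number of winning strategies against the *width* of the game, described in Section 1.1. Theorem 2.3 in Section 2 gives the exact answer, for all values of the parameters, in terms of a finite *cloning game* in which no computability is involved.

In Section 3 we evaluate this game closely enough to find the number of masters needed up to one (Corollary 3.3), and exactly when two winning strategies are promised (Corollary 3.2). In [5] it is proved that $m+1$ selected masters are stronger than $m$. Natural witnesses are given there for $m=1$, and it is left open whether they exist at other levels. Corollary 3.2 supplies them at every level.

Section 4 treats few masters. From $k$ strategies one can select $k^m$ tuples of masters, which suggests that $m$ masters should cope with a width of about $k^m$. For fixed $k$ and large $m$ this is correct (Theorem 3.1). For two masters, however, the largest manageable width is only $\Theta(k\log^2k)$ (Theorem 4.3).

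Trees of bounded width have been studied before. Kaufmann and Kummer [6] investigate how many programs must be listed so that one of them computes a branch up to finitely many errors. Case, Kaufmann, Kinber and Kummer [4] determine the team size needed to identify a presented branch of an enumerable tree of given width. The hierarchy in [5] is derived from that result by letting the masters encode the number of a successful team member. We borrow this idea of signaling, and also the standard device of waiting until a level of the tree is full (Lemma 2.4). Finite games were used to compare team learning criteria in [2]. The cloning operation is familiar from Zykov's symmetrization [8].

### 1.1 The Games of Bounded Width

As in [5, 7], a game is represented by a computable tree $T$ of finite sequences of natural numbers. The nodes are the *safe positions*, that is, the sequences of moves after which the process is still under control. The winning strategies are the infinite branches. The game has width at most $w$ if, for every $n$, at most $w$ positions of length $n$ are safe.

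For example, think of a plant which accepts an arbitrary integer setting at each time, but is so sensitive that only a few histories of each length keep it running. The controller can test any proposed history, and so can list the safe ones. It may never know that its list for a given length is complete, and it does not know which safe histories lead to a later breakdown.

### 1.2 The Value of a Second Winning Strategy

Games with only two possible moves give a simple illustration. One selected master does not suffice for the binary trees of bounded width [5, Section 3]. But it does suffice for all computable binary trees having finitely many infinite branches, *provided there are at least two*.

In a binary tree, the halting problem decides which nodes lie on an infinite branch. It therefore computes the rightmost infinite branch $r$. Among the other branches, select a master $f$ which agrees with $r$ for the longest time. Watching $f$, the learner finds in the limit the shortest node $\sigma$ of $r$ which is not on $f$. By the choice of $f$, the only infinite branch through $\sigma$ is $r$. So $\sigma$ yields a program for $r$: on input $x$, find a level beyond $x$ and $|\sigma|$ on which all extensions of $\sigma$ agree at $x$, and output their common value. The same argument shows that every isolated branch, in particular $f$, is computable.

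Here the master serves only to point at another strategy. When the moves are arbitrary numbers, the learner must also be told something about the sizes of the levels, and more masters are needed.

## 2 Master Learning versus the Cloning Game

We write $\omega$ for the natural numbers, $\omega^*$ for their finite sequences, and $f[n]$ for $f(0)\ldots f(n-1)$. We fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ with $s$-step approximations $\varphi_{e,s}$. The halting problem is $K$, and $\log$ has base $2$. Learning machines are total, without loss of generality.

A *tree* is a subset $T\subseteq\omega^*$ closed under initial segments. Its $n$-th *level* is $T_n=T\cap\omega^n$, and its *width* is $\sup_n|T_n|$. *Branch* always means infinite branch. For $1\le k\le w$ let
$$\mathcal W(w,k)=\{T: T\text{ is a computable tree of width at most }w\text{ with at least }k\text{ branches}\}.$$
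All branches of these trees are computable, as we recall after Lemma 2.4.

**Definition 2.1** [5] A class $\mathcal C$ of computable trees is in $\mathbf{SelectMa}^m$ if there is a machine $M$ with the following property. Every $T\in\mathcal C$ has computable branches $f_1,\ldots,f_m$, not necessarily distinct, such that for every index $e$ of the characteristic function of $T$, the sequence $M(e,f_1[n],\ldots,f_m[n])$ converges to a program for a branch of $T$.

**Definition 2.2** Let $m,k\ge1$. The *cloning game* is played by Teacher and Spoiler on a changing set $V$ of *vertices*, initially of size $k$. Spoiler has three operations:

- *cloning* $x\in V$ adds a new vertex $x'$ and costs $1$;
- *deleting* a vertex, allowed only if $|V|>k$, costs $0$;
- a *veto* changes nothing and costs $1$.

Just before a cloning, the *ancestor* of the new vertex $x'$ is $x$. In all other cases a vertex is its own ancestor just before an operation. By iteration, each vertex has exactly one ancestor at every earlier moment.

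A tuple $u\in V^m$ is an *heir* of a tuple $t$ from the same or an earlier moment if, at that moment, $t_i$ is the ancestor of $u_i$ for each $i$ and distinct vertices in $u$ have distinct ancestors. A tuple is *spent* if it is an heir of a tuple that Teacher has claimed. Otherwise it is *free*.

In each round Teacher *claims* a free tuple $t\in V^m$ and names a *target* $z\in V$. Spoiler *replies* with a finite sequence of operations. The reply must contain a veto, a cloning of $z$ or a deletion of $z$, or else leave $t$ without an heir. The play ends when no tuple is free at the beginning of a round.

The value $\gamma_m(k)$ is the least $c$ such that Spoiler can force the end at total cost at most $c$.

By always vetoing, Spoiler achieves $\gamma_m(k)\le k^m$. There are never more deletions than clonings, and no reply is empty. So a play of cost $c$ has at most $2c$ operations and at most $2c$ rounds. For each bound on the cost the game is therefore finite and determined, and $\gamma_m(k)$ is computable from $m$ and $k$.

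Intuitively, the vertices are the branches which the tree appears to have. A claim is an agreement with the learner: "if you are shown the masters $t$, follow $z$." Spoiler uses up width to make such agreements useless.

**Theorem 2.3** *For all $m\ge1$ and $1\le k\le w$:*
$$\mathcal W(w,k)\in\mathbf{SelectMa}^m\iff w<k+\gamma_m(k).$$
*In particular, this relation between $w$, $k$ and $m$ is decidable.*

We first describe the programs that the learner will output. Let $T$ be a computable tree of finite width. A *block* $B$ is a nonempty subset of one level of $T$. For $n$ at least this level, $B_n$ is the set of nodes of $T_n$ extending a node of $B$. The block is *dead* if some $B_n$ is empty. By König's Lemma, this happens exactly if no branch passes through $B$. For a finite family $Q$ of blocks, and $n$ at least the level of each of them, let
$$S_Q(n)=\sum_{B\in Q}\max\{1,|B_n|\}.$$
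This number can be approximated from below by enumerating $T$.

**Lemma 2.4** *From an index of $T$, a family $Q$, a block $Z\in Q$ and numbers $v,n_0$ one can compute a program $p$ with the following property. If $S_Q(n)\le v$ for all $n\ge n_0$, with equality infinitely often, and exactly one branch $f$ passes through $Z$, then $\varphi_p=f$.*

**Proof.** On input $x$, enumerate $T$ until there is an $n\ge\max\{n_0,x+1\}$ such that the approximation to $S_Q(n)$ equals $v$, some node of $Z_n$ has appeared, and all nodes of $Z_n$ seen so far agree at $x$. Output their common value.

A further node of $Z_n$ would make $S_Q(n)>v$. So $f[n]$ has appeared, and the output is $f(x)$. The search ends because, by König's Lemma, all nodes of $Z_n$ extend $f[x+1]$ when $n$ is large. □

Since $T$ has finitely many branches, each has a node $\sigma$ lying on no other. Taking $Z=\{\sigma\}$, $Q=\{Z\}$, $v=\limsup_n|Z_n|$ and $n_0$ large shows that every branch is computable.

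**Proof of Theorem 2.3, sufficiency.** Let $w-k<\gamma_m(k)$. Fix a strategy for Teacher under which no play ends at cost at most $w-k$. We associate a play with each $T\in\mathcal W(w,k)$. Its vertices are blocks. We maintain a family $Q\supseteq V$ and numbers $v,n_0$ such that

1. every branch passes through exactly one block of $Q$, and the blocks of $Q-V$ are dead;
2. $S_Q(n)\le v$ for all $n\ge n_0$;
3. the cost so far is $(|Q|-k)+(w-v)$.

To begin, set $v=w$ and search for a partition $Q=V$ of some level $T_{n_0}$ into $k$ blocks satisfying condition 2. Such a partition exists: if a branch passes through every block, then $S_Q(n)=|T_n|$.

To *split* $B\in V$ means to choose $n\ge n_0$, partition $B_n$ into two blocks, replace $B$ by these in $Q$ and $V$, and set $n_0=n$. In the game this is a cloning, with one part continuing as $B$. The split is *admissible* if it preserves condition 2. If two branches pass through $B$, then $B$ has an admissible split, because separating these branches does not change $S_Q$.

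When Teacher claims $t$ with target $Z$, attach to the claim the program given by Lemma 2.4 for the current $Q,Z,v,n_0$. Then search for one of the following, and let Spoiler reply accordingly.

(a) A number $n_1\ge n_0$ with $S_Q(n)\le v-1$ for all $n\ge n_1$. Spoiler vetoes, and $v,n_0$ become $v-1,n_1$.

(b) An admissible split of $Z$. Spoiler performs it.

(c) A dead block $Y$ which is $Z$ or an entry of $t$. Spoiler deletes $Y$ from $V$, but it stays in $Q$. If $|V|=k$, Spoiler first finds and performs an admissible split of another block of $V$. One exists, since at least $k$ branches pass through the other $k-1$ blocks.

These replies are legal and preserve conditions 1–3. Condition 2 gives $|Q|\le v$, so the cost never exceeds $w-k$. Hence Teacher always has a free tuple, and the number of rounds is finite. There is thus a last claim $t$, with target $Z$ and program $p$, after which the search never succeeds.

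As (c) fails, branches pass through $Z$ and through all entries of $t$. As (b) fails, only one passes through $Z$. As (a) fails, $S_Q(n)=v$ infinitely often. By Lemma 2.4, $\varphi_p$ is a branch of $T$.

Say that $f_1,\ldots,f_m$ *match* a claim $t'$ if each $f_i$ passes through the block $t'_i$, as it was when claimed, and $f_i=f_j$ holds exactly when $t'_i=t'_j$. Select masters which match the last claim $t$. They match no earlier claim $t'$. Otherwise, by condition 1, each $t'_i$ would be the ancestor of $t_i$, so $t$ would be an heir of $t'$ and would not have been free.

The levels of $T$ and all conditions tested above can be found with oracle $K$, uniformly in an index $e$ of $T$. We run every search in a fixed order. Then the claims, and hence the selected masters, depend only on $T$ and not on $e$.

Given $e$, the masters, and the pattern of equalities among them, a machine with oracle $K$ can simulate the play up to the first matching claim and output its program. The learner, having seen $s$ values of each master, runs this machine for $s$ steps. It uses the $s$-step approximation to $K$ and the equalities among the $f_i[s]$, and outputs $0$ if the available time or data do not suffice. On the selected masters the true computation halts, so the learner converges to $p$. □

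**Proof of Theorem 2.3, necessity.** Let $c=\gamma_m(k)$, and fix a strategy for Spoiler which ends every play at cost at most $c$. Given a machine $M$, we build $T\in\mathcal W(k+c,k)$ on which $M$ fails for all masters. By the Recursion Theorem we may use an index $e$ of $T$.

To *extend* a node means to add a new successor of it to $T$. The $i$-th node added in this way gets the last symbol $i$. Since infinitely many nodes will be added, $T$ is computable. Moreover, different nodes of the same length have different last symbols.

We maintain a partial play following Spoiler's strategy. Each current vertex $x$ holds a node $\sigma_x$. These nodes have a common length, which never decreases. For $u\in V^m$ we abbreviate $M(e,\sigma_{u_1},\ldots,\sigma_{u_m})$ to $M(u)$.

An operation is *executed* as follows, after which the node of every current vertex is extended once.

- Cloning $x$ sets $\sigma_{x'}=\sigma_x$.
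- Deleting $x$ stores $\sigma_x$ as a *reserve*.
- A veto stores a copy of $\sigma_z$ as a reserve, if the target $z$ of its round is still present.

The last operation of the play can also be *undone*, after which its reserve is discarded.

- For a cloning, $x'$ disappears, and $x$ either keeps its node or takes that of $x'$.
- For a deletion, $x$ returns, holding the reserve extended to the current length.
- For a veto with a reserve, $z$ either keeps its node or takes the reserve extended to the current length.

Unless stated otherwise, the first alternative is used. By induction, these rules have the following property.

$(*)$ *Fix a moment of the construction. As long as no operation then in the play is undone, each vertex holds an extension of the node its ancestor held at that moment, and every node added to $T$ extends a node held at that moment.*

In particular, if a cloning or a veto with a reserve was executed at length $n$, the two alternatives for undoing it differ at position $n$.

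The *critical operation* of a round is the first one, if any, which is a veto or clones or deletes the target. Every round carries a program and is initially unmarked.

**Construction of $T$:**

*Stage 0:* Give the root $k$ successors, one for each vertex. The play is empty.

*Stage $s>0$:* Carry out the first of the following cases that applies, if any. Then extend the node of every vertex once.

1. *The claim $t$ of some round with program $p$ has a current heir $u$ with $M(u)\ne p$.* Take the first such round. Undo and remove it and all later rounds, choosing the alternatives so that $t$ ends up holding the nodes that $u$ held. This is possible because distinct vertices in $u$ have distinct ancestors throughout.

2. *In some unmarked round with program $p$ and target $z$, the critical operation is a veto or a cloning, it was executed at length $n$, and $\varphi_{p,s}(n)$ is defined.* Take the first such round. Undo all operations back to and including the critical one, choosing at the last step an alternative with $\sigma_z(n)\ne\varphi_p(n)$. Remove the later rounds, execute the undone part of this round's reply again, and mark the round.

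3. *For some free tuple $t$, the function $\varphi_{M(t),s}$ is defined below $h$, where $h$ is least such that the strings $\sigma_x[h]$, $x\in V$, are distinct.* Among these tuples choose $t$ along whose nodes $M$ has made the fewest mind changes. Add a round with claim $t$ and program $p=M(t)$. Its target is the vertex $z$ with $\sigma_z[h]=\varphi_p[h]$, or any vertex if there is none. Execute Spoiler's reply.

**End of Construction.**

*The width is at most $k+c$.* When the common length first reaches $n\geq1$, level $n$ receives $|V|$ nodes. Any later node on this level comes from extending a reserve of length less than $n$. That reserve was already stored at this moment, and it is used at most once. Now $|V|$ plus the number of deletions equals $k$ plus the number of clonings. So $|V|$ plus the number of reserves is at most $k+c$.

*The branches of $T$.* The play never has more than $2c$ rounds. Let $j\ge0$ be largest such that, from some stage on, the play has $j$ initial rounds whose operations are never undone. Call a later stage *true* if it begins with exactly these rounds.

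There are infinitely many true stages. Otherwise some $(j+1)$-st round would stay forever, and as case 2 treats it at most once, $j$ would not be largest. Note that neither case 1 nor case 2 applies at a true stage.

Let $V$ now be the vertex set at the true stages. By $(*)$, the nodes held by $x\in V$ at these stages converge to a branch $f_x$. These branches are distinct, and $(*)$ also shows that there are no others. Hence $T\in\mathcal W(k+c,k)$.

*The machine fails.* Suppose that $M$ converges on $e,f_{u_1},\ldots,f_{u_m}$, with $b$ mind changes, to a program $p$ for a branch.

First assume that $u$ is free. The number $h$ is the same at all true stages. So case 3 applies at almost all of them and chooses a tuple with at most $b$ mind changes. Before the next true stage, the new round is removed by case 1, which gives the chosen tuple a further mind change along its branches. Since there are finitely many tuples, this cannot go on forever.

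So $u$ is an heir of the claim of one of the $j$ permanent rounds. The program of this round is $p$, because case 1 does not apply at true stages. The reply left an heir, so it has a critical operation. By $(*)$, the branch $\varphi_p$ extends a node held when the claim was made. By case 3, this is the node of the target $z$.

Consider the moment just before the last execution of the critical operation. The target has not yet been cloned in this round, so by $(*)$ the branch $\varphi_p$ extends the node $\sigma_z$ held at this moment. If the critical operation deletes $z$, then by $(*)$ no branch extends that node. Otherwise the round is marked, because $\varphi_p$ is total and case 2 does not apply at true stages. But then $\sigma_z$ was chosen to disagree with $\varphi_p$. Both cases are contradictory. □

## 3 Hierarchies for Games of Bounded Width

From now on all arguments are finite. Teacher will always name the first entry of the claim as the target. A reply of cost $0$ then leaves the claim without an heir. Thus *every claim which still has an heir after the reply has cost Spoiler at least $1$*.

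**Theorem 3.1** *For all $m,k\ge1$,*
$$k^m-(k-1)^m\le\gamma_m(k)\le k^m.$$
*Moreover, $\gamma_m(k)=k^m$ if $m\ge k\ln(2k)$, and also if $k=2$ and $m\ge2$.*

**Proof.** The upper bound was noted above. For the lower bound, let $X$ consist of $k$ vertices present at the end of a play. At each earlier moment, partition $X$ according to ancestors. These partitions become finer with time, so they belong to a chain $P_1,\ldots,P_k$ of successive refinements in which $P_r$ has $r$ classes.

Number $X$ so that $x_1,\ldots,x_r$ represent the classes of $P_r$. For $r\ge2$, let $a(r)<r$ be such that $x_r$ and $x_{a(r)}$ lie in the same class of $P_{r-1}$. A tuple has *rank* $r\ge2$ if its entries are among $x_1,\ldots,x_r$ and include both $x_r$ and $x_{a(r)}$. The tuple $(x_1,\ldots,x_1)$ has rank $1$.

Suppose a tuple of rank $r$ is an heir of some claim. When that claim was made, the partition was some $P_q$ with $q\ge r$. So $x_1,\ldots,x_r$ had distinct ancestors, and no other tuple over these vertices is an heir of the same claim. Hence different ranked tuples are heirs of different claims, and the cost is at least
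$$1+\sum_{r=2}^k\bigl(r^m-2(r-1)^m+(r-2)^m\bigr)=k^m-(k-1)^m.$$

For the last statement, call a tuple *full* if it has exactly $k$ distinct entries. Let $F$ be the number of full tuples over $k$ vertices. Since $F\ge k^m-k(k-1)^m$, either hypothesis gives $2F\ge k^m$. Note that a claim with a full heir over a given set of $k$ vertices has no other heir over that set.

Teacher claims full tuples until the first moment $\tau$ at which a round is due and no full tuple is free. Afterwards Teacher claims arbitrary free tuples. The cost before $\tau$ is at least $F$. Again let $X$ consist of $k$ vertices present at the end.

If two members of $X$ have the same ancestor at $\tau$, the full tuples over $X$ require $F$ further claims. The cost is then at least $2F\ge k^m$.

Otherwise, every claim with an heir over $X$ was made while the members of $X$ had distinct ancestors. For claims before $\tau$ this holds because they are full. So the $k^m$ tuples over $X$ are heirs of different claims. □

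Together with Theorem 2.3, this gives natural witnesses for the whole hierarchy.

**Corollary 3.2** *For $m\ge2$, $\mathcal W(w,2)\in\mathbf{SelectMa}^m$ if and only if $w\le2^m+1$. For every $m\ge1$, the class of all computable trees of width at most $2^m+2$ with at least two branches is in $\mathbf{SelectMa}^{m+1}-\mathbf{SelectMa}^m$.*

**Corollary 3.3** *Let $2\le k\le w$, and let $m\ge1$ be least with $k^m>w-k$. The least positive number of selected masters from which $\mathcal W(w,k)$ can be learned is $m$ or $m+1$.*

**Proof.** For $1\le l<m$ we have $\gamma_l(k)\le k^l\le w-k$. On the other hand,
$$\gamma_{m+1}(k)\ge k^{m+1}-(k-1)^{m+1}\ge k^m>w-k.\qquad\square$$

## 4 One Master versus Two Masters

When there are many masters, Theorem 3.1 shows that cloning is of no use to Spoiler. With one master it halves the cost.

**Theorem 4.1** $\gamma_1(k)=\lceil k/2\rceil$. *Hence $\mathcal W(w,k)\in\mathbf{SelectMa}^1$ if and only if $k>2w/3$.*

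**Proof.** If no vertex is free after a claim, Spoiler vetoes. Otherwise Spoiler chooses a spent vertex $x$ and a free vertex $y$, one of which is the target, clones $x$ and deletes $y$. The play ends after $\lceil k/2\rceil$ rounds of cost $1$ each.

Conversely, consider a claim with $d\ge1$ heirs at the end of a play. Charge to it all clonings of its heirs and all vetoes in the reply to it. At least $d-1$ clonings are charged. Also, at least one operation is charged, because the claim survived the reply. So the charge is at least $\max\{1,d-1\}\ge d/2$. No vertex is an heir of two claims, so nothing is charged twice. As at least $k$ spent vertices remain, the cost is at least $k/2$. □

With two masters, cloning saves much more. For the lower bound, Teacher needs a large supply of pairs which does not create large cliques.

**Lemma 4.2** *Let $k$ be sufficiently large. Let $G$ be a graph with at most $k^2$ vertices and clique number at most $r$, where $48r+1\le k^{1/8}$. Then there is a graph $H$ on the same vertices, sharing no edge with $G$, such that*

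- *every set of at least $k^{7/8}$ vertices spans at least $k\log k$ edges of $H$;*
- *$G\cup H$ has clique number at most $48r$.*

**Proof.** We use two standard facts, found in [1]. By Turán's Theorem, a graph with $q$ vertices and clique number at most $r$ has at most $(1-1/r)q^2/2$ edges. By Chernoff's bound, a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/8)$.

Put each non-edge of $G$ into $H$ independently with probability $\rho=k^{-1/4}$. A set of $q=\lceil k^{7/8}\rceil$ vertices contains at least $q^2/(2r)-q/2\ge k^{13/8}/4$ non-edges of $G$. So the probability that some such set spans fewer than $k^{11/8}/8$ edges of $H$ is at most $k^{2q}\exp(-k^{11/8}/32)$, which tends to $0$.

The probability that some set of $s$ vertices, $1\le s\le k^{1/8}$, spans at least $24s$ edges of $H$ is at most
$$\sum_s k^{2s}\binom{s^2}{24s}\rho^{24s}\le\sum_s k^{2s}(s\rho)^{24s}\le\sum_{s\ge1}k^{-s},$$
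which also tends to $0$.

Fix an $H$ for which neither event occurs. It has the first property. Every nonempty subgraph of $H$ on at most $k^{1/8}$ vertices has a vertex of degree at most $47$, so all these subgraphs are $48$-colorable. A clique of size $48r+1$ in $G\cup H$ would therefore contain $r+1$ vertices spanning no edge of $H$. They would form a clique of $G$, which is impossible. □

**Theorem 4.3** $\gamma_2(k)=\Theta(k\log^2k)$. *Hence the least $k$ with $\mathcal W(w,k)\in\mathbf{SelectMa}^2$ is $\Theta(w/\log^2w)$.*

**Proof.** We first give a strategy for Spoiler. Let $L=\lceil\log k\rceil$. Spoiler begins each reply with a veto and ends it with exactly $k$ vertices. These are partitioned into *groups*, and each group into *cells*, so that:

- if $a,b$ lie in different cells, at least one of $(a,b)$ and $(b,a)$ is spent;
- if $a,b$ lie in different groups, both are spent.

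Initially there is one group consisting of one cell.

Suppose Teacher claims $(a,b)$ with $a\ne b$. Then $a$ and $b$ lie in the same group. Let $X$ be their common cell if they have one, and their group otherwise. Spoiler replaces $X$ by $\lceil|X|/2\rceil$ copies of $a$ and $\lfloor|X|/2\rfloor$ copies of $b$, counting $a$ and $b$ themselves. This takes $|X|-2$ clonings followed by as many deletions.

If $a$ and $b$ shared a cell, the two halves become cells of the old group. If not, then $(b,a)$ was spent already, and the halves become two groups of one cell each. Both conditions are preserved.

Give a vertex in group $Y$ and cell $C$ the weight
$$(L+1)\lceil\log|Y|\rceil+\lceil\log|C|\rceil.$$
The total weight starts at $kL(L+2)$ and is never negative. Each reply just described costs less than $|X|$ and lowers the total weight by at least $|X|$.

If Teacher claims $(a,a)$, Spoiler replaces all vertices by copies of $a$, at cost $k$, and starts again with one group and one cell. This happens at most once, since afterwards all pairs $(x,x)$ are spent for good. Therefore
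$$\gamma_2(k)\le2kL(L+2)+k\le2k(L+1)^2.$$

We now give a strategy for Teacher when $k$ is large. We may assume that $|V|\le k^2$ throughout, since otherwise the cost exceeds $k^2-k$.

Teacher orders $V$ linearly, placing every clone directly after its original. Call $(a,b)$ *rising* if $a<b$ and *falling* if $a>b$. Heirs of rising pairs are rising, and heirs of falling pairs are falling. The *falling graph* joins two vertices if the falling pair they form is spent.

Let $E=\lfloor(\log k)/48\rfloor$ and $J=\lfloor(\log k)/8\rfloor$. Teacher plays epochs $i=0,\ldots,E-1$. At the start of epoch $i$, let $U$ be the vertex set and $G$ the falling graph. Inductively, $G$ has clique number at most $48^i$. Since $48^{i+1}+1\le64^E\le k^{1/8}$, Lemma 4.2 provides a graph $H$ on $U$. The epoch has up to two parts.

*Part 1.* As long as at least $k^{7/8}$ vertices of $U$ have current descendants, Teacher chooses an unused edge of $H$ between two of them and claims the falling pair formed by one descendant of each end. This pair is free, because the edge is not in $G$ and has not been used in this epoch. If $kJ$ such claims are made, the epoch ends. Until then an unused edge is available, by Lemma 4.2.

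*Part 2.* Suppose that, before this happens, fewer than $k^{7/8}$ vertices of $U$ have descendants. Color each vertex by its ancestor in $U$, and let future clones inherit colors. No rising pair has been claimed in this epoch, so *every rising pair whose vertices have the same color is free*. Teacher plays $J$ phases, each of which preserves this property and at most doubles the number of colors.

At the start of a phase there are at most $2^{J-1}k^{7/8}\le k/2$ colors. So Teacher can fix at least $k/4$ disjoint pairs, each within one color. Teacher divides every color into two new colors so as to separate each fixed pair. Then Teacher claims the fixed pairs one after another, as rising pairs, skipping any that has lost a vertex.

Each claim is legal, because the pairs are disjoint and were free at the start of the phase. All heirs of these claims join different colors, so the property is preserved. Every fixed pair is either claimed or hit by a deletion, and every round contains an operation. Thus the phase contains at least $k/8$ operations.

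In either case the epoch contains at least $kJ/8$ operations. At its end, the ancestors in $U$ of any spent falling pair form an edge of $G\cup H$. So the falling graph has clique number at most $48^{i+1}$, as the induction requires.

The whole play has at least $EJk/8$ operations, and hence cost at least $EJk/16=\Omega(k\log^2k)$. The statement about learning follows from Theorem 2.3. □

By contrast, Theorem 3.1 gives $\gamma_3(k)\ge k^2$. So three masters suffice for $\mathcal W(w,k)$ whenever $k\ge\sqrt w$.

## 5 Future Work

For fixed $m\ge3$ we have not determined the order of growth of $\gamma_m(k)$. Theorem 3.1 places it between $k^{m-1}$ and $k^m$. For $m=2$ the lower exponent is the correct one, but Spoiler's strategy relies on the fact that different groups can be treated independently. This fails for triples, which may have two entries in one group and the third in another. By Theorem 2.3, what remains is a problem of finite combinatorics.

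Our learners converge syntactically, and the construction in Section 2 uses this when it collects mind changes. We do not know whether behaviorally correct learning from selected masters is governed by the same game.
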